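# One Pecking Order or Many: Hypercontractivity and the End of the Role Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recent model of role differentiation, agents play anti-coordination games in many contexts, and role axes are predicted to ignite in a cascade fixed by the spectrum of a gain matrix. We ask when all contexts instead rank the agents in one order, however strong the feedback. We treat fixed schemas, dense encounters and symmetric pairing, and study ground states, on which the stationary law concentrates at weak identity noise. Suppose that status is read exactly, or that all contexts load equally on the repertoire's principal axis. Then a single pecking order persists at every feedback strength and on every network if and only if the repertoire satisfies a $2\to4$ hypercontractive inequality. For $M$ equally strong, equally played contexts with common overlap $\chi>0$, the condition is $\chi\ge1/(1+\sqrt{M-1})$. Above this coherence the predicted avalanche never occurs. The spectrum does not determine where a cascade ends. Any positive definite gain matrix with $(n+2)\mu_{n+1}\le\mu_1+\dots+\mu_n$ is realized by a repertoire that occupies only $n$ of its axes, and this condition is sharp for $n=1$. Given the full repertoire, deciding whether the pecking order ever breaks is NP-hard.

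## Introduction

Since Weber, students of stratification have asked whether a society has one ladder or several [1]. Someone may lead in one setting and defer in another, or may hold the same position in all of them. Lenski called the second condition *status crystallization* [2]. The question also applies to populations of artificial agents, where it separates a division of labor from a single chain of command.

Puelma Touzel's collective information engine [3] gives the question a precise form. Each agent carries an identity vector, and each game context reads status along its own schema vector. Role-play feeds back into identity against a quartic restoring potential. Linearizing about the role-free state gives one instability for each eigenvalue of a gain matrix. Reference [3] interprets these instabilities as a cascade of role axes and proposes to forecast the cascade from the subcritical covariance. Once the first axis ignites, however, the population has left the state about which the expansion was made. Whether a second axis follows is a nonlinear question, which that work does not address.

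Neighboring theories do not settle it. The dominance model of Bonabeau, Theraulaz and Deneubourg has a scalar status [4]. Linear opinion averaging becomes one-dimensional through a spectral gap [5]. The closest model is that of Baumann *et al.*, in which overlap between topics aligns polarized opinions; there the boundary between aligned and unaligned states is located numerically [6]. In optimal transport, sign conditions on the mixed derivatives of a cost suffice to make optimizers one-dimensional [7,8].

We show that the deciding property here is *hypercontractivity*, the bound of a fourth moment by a second that is familiar from harmonic analysis and field theory [9,10]. Section I defines the model. The remaining sections give:

- **II.** the exact feedback strength at which a single pecking order can first break, for exact reading or equally loaded contexts, and a proof that it is infinite precisely for hypercontractive repertoires;
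- **III.** the critical coherence of uniformly overlapping contexts, with a window in which the order breaks without becoming linearly unstable;
- **IV.** repertoires with the same gain matrix whose cascades end at different heights, and the computational hardness of the forecast.

Our contribution is the equivalence between the inequality and the social structure, together with its consequences. The sharp hypercontractive constant used in Sec. III is known [11,12], as is the hardness of general $2\to4$ norms [13]. We include short proofs of the versions we need.

## I. The engine with its partners retained

### A. Dynamics

There are $N$ agents with identities $w_i\in\mathbb R^d$, $d\ge2$. A *repertoire* is a finite list of nonzero schema vectors $g_m$, played with frequencies $f_m>0$ that sum to one. We hold it fixed. A *network* is a symmetric matrix of pairing probabilities $p_{ij}\ge0$ with unit row sums, common to all contexts. The *well-mixed* network is $p_{ij}=1/N$.

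We take the dense-encounter dynamics of Ref. [3, Appendix A] and make no mean-field reduction. In units where the identity decay rate is one, it reads $dw_i=-\nabla_i\mathcal H\,dt+\sqrt{2\theta}\,dB_i$, with

$$
\mathcal H=\sum_iV(|w_i|)-\frac\beta2\sum_{i,j}p_{ij}\sum_mf_m\,\Psi\big(g_m\cdot(w_i-w_j)\big),\tag{1}
$$

$$
V(x)=\frac{x^2}2+\frac{x^4}4,\qquad \Psi(x)=\mathbb E|x+\sigma\xi| .
$$

Here $\beta>0$ is the feedback strength, $\theta$ is the identity noise floor, $\xi$ is a standard Gaussian, and $\sigma\ge0$ is the read noise left after averaging observations. The mean action is $\Psi'(x)=\operatorname{erf}(x/\sqrt2\sigma)$. We call $\sigma=0$ *exact reading*. The function $\Psi$ is even, convex and 1-Lipschitz, and $|x|\le\Psi(x)\le|x|+\sigma$.

The stationary law is proportional to $e^{-\mathcal H/\theta}$. As $\theta\to0$ it concentrates on the *ground states*, the global minimizers of $\mathcal H$.

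The *gain matrix* is $A=\sum_mf_mg_mg_m^\top$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. In the well-mixed population, the role-free state loses stability along axis $k$ when $\beta\Psi''(0)\mu_k=1$. These are the cascade thresholds of Ref. [3].

Our order parameter is $v_\perp$, the sum of all but the largest eigenvalue of $N^{-1}\sum_iw_iw_i^\top$. It vanishes exactly when the population lies on a line through the origin.

### B. The principal axis

Define

$$
\|w\|_g=\sum_mf_m|g_m\cdot w|,\qquad D=\max_{|u|=1}\|u\|_g .
$$

Let the unit vector $e$ attain the maximum, and call it the *principal axis*. For any signs $s_m$, the vector $\sum_mf_ms_mg_m$ has norm at most $D$. If $s_m\,g_m\cdot e\ge0$ for all $m$, its component along $e$ is $D$, so it equals $De$. Hence no loading $a_m=g_m\cdot e$ vanishes, since otherwise both choices of $s_m$ would give the same sum.

Replacing $g_m$ by $-g_m$ exchanges the two role labels in context $m$ and leaves $\mathcal H$ unchanged. We may therefore take all $a_m>0$. A configuration $w_i=x_ie$ is then a *single pecking order*: every context ranks the agents by $x_i$.

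Write $g_m/a_m=h_m=e+b_m$, with $b_m\perp e$. Let $\langle\cdot\rangle$ denote the average over contexts with weights $f_ma_m/D$. Then $\langle b\rangle=0$ and $\|w\|_g=D\langle|h\cdot w|\rangle$. Let $\rho$ be the largest eigenvalue of $\langle bb^\top\rangle$. We call the repertoire *hypercontractive* if

$$
\big\langle(h\cdot w)^4\big\rangle\le|w|^4\qquad\text{for all }w\in\mathbb R^d.\tag{2}
$$

*Balanced repertoires.* A repertoire is *balanced* if all $a_m$ are equal. They then equal $D$, and the weights are the $f_m$. Conversely, let $g_m=a(e+b_m)$ with $a>0$, $b_m\perp e$ and $\sum_mf_mb_m=0$, where $e$ is a leading unit eigenvector of $A$. Then $\|u\|_g\le(u^\top Au)^{1/2}\le a$ for unit $u$. So the repertoire is balanced with principal axis $e$, and $\rho=\mu_2/\mu_1$.

*The range of identities.* Define $L$ by $L+L^3=\beta D$. The interaction in Eq. (1) is $\beta D$-Lipschitz in each $w_i$, while $V'>\beta D$ beyond $L$. Every ground state therefore has $|w_i|\le L$. Let $V_\beta$ equal $V$ on $[-L,L]$ and continue along its tangent lines outside. It increases to $V_\infty=V$ as $\beta$ grows.

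## II. The second threshold

We state the results first and prove them in the subsections that follow. Define

$$
\Gamma_\beta(w)=V(|w|)-\big\langle V_\beta(h\cdot w)\big\rangle,\qquad
\beta_\star=\sup\{\beta\ge0:\ \Gamma_\beta\ge0\text{ on }\mathbb R^d\}.\tag{3}
$$

The threshold $\beta_\star$ depends on the repertoire alone.

**Result 1.**

(a) *$\beta_\star=\infty$ if and only if the repertoire is hypercontractive, and $\beta_\star>0$ if and only if $\rho<1$.*

(b) *Let $\beta<\beta_\star$, and suppose that reading is exact or the repertoire is balanced. For every $N$ and every network, every ground state is a single pecking order.*

(c) *Let $\beta>\beta_\star$. There is $\delta>0$ such that every well-mixed ground state with $N\ge1/\delta$ and $\sigma\le\delta$ has $v_\perp\ge\delta$. However the roles are labeled, a fraction at least $\delta$ of agent pairs are ranked oppositely by some two contexts.*

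(d) *Suppose the repertoire is not hypercontractive. There is $\delta>0$ such that, for each $\sigma\ge0$ and all sufficiently large $\beta$, every well-mixed ground state with $N\ge1/\delta$ has $v_\perp\ge\delta L^2$. A fraction at least $\delta$ of pairs are again ranked oppositely.*

Parts (a), (b) and (d) give the equivalence stated in the abstract. Part (b) also separates the factors of the loop gain. For a balanced repertoire below $\beta_\star$, reducing the read noise sends the gain $\beta\Psi''(0)$ to infinity and still ignites no second axis.

The distinction survives identity noise, uniformly in $N$. Write $w_i=x_ie+z_i$ with $z_i\perp e$.

**Result 2.** *For a hypercontractive repertoire on any network, the stationary law at any $\theta>0$ satisfies*

$$
\frac{\sum_i\mathbb E|z_i|^2}{N(d-1)}\le3\theta\ln(3K)+\frac{3\beta\sigma}{d-1},\qquad K=1+\beta^2D^2+\frac{(d+5)\theta}2 .\tag{4}
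$$

*The term in $\sigma$ can be dropped if the repertoire is balanced. In the situations of Result 1(c,d), the lower bounds on $v_\perp$ hold for its stationary mean, with a smaller $\delta$, once $\theta$ is below a bound independent of $N$.*

### A. When the threshold is infinite

Put $w=xe+z$ and $y_m=b_m\cdot z$. Since $\langle y\rangle=0$,

$$
\Gamma_\infty(w)=\tfrac12\big(|z|^2-\langle y^2\rangle\big)+\tfrac14Q(w),\tag{5}
$$

where $Q(w)=|w|^4-\langle(h\cdot w)^4\rangle$ expands as

$$
Q(w)=2x^2\big(|z|^2-3\langle y^2\rangle\big)-4x\langle y^3\rangle+|z|^4-\langle y^4\rangle .\tag{6}
$$

Hypercontractivity means $Q\ge0$. Letting $x\to\infty$ shows that it forces $\rho\le1/3$. Hence

$$
\Gamma_\beta(w)\ge\Gamma_\infty(w)\ge|z|^2/3,\tag{7}
$$

and $\beta_\star=\infty$. If instead $Q(w)<0$, then $\Gamma_\infty(tw)<0$ for some large $t$. Since $\Gamma_\beta(tw)=\Gamma_\infty(tw)$ for large $\beta$, the threshold is finite.

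Suppose $\rho<1$. Because $Q=O(|w|^2|z|^2)$, we have $\Gamma_\beta\ge\Gamma_\infty\ge0$ on some ball $|w|\le r$. Outside this ball, $\langle V_\beta(h\cdot w)\rangle\le\beta D|w|\le V(|w|)$ whenever $\beta D\le r/2$. So $\beta_\star>0$.

Suppose $\rho\ge1$. Take $0<x<L$ and a small $z\ne0$ with $\langle y^2\rangle\ge|z|^2$. Then $\Gamma_\beta=\Gamma_\infty\le-x^2|z|^2+O(|z|^3)<0$, so $\beta_\star=0$. This proves part (a).

A second principal axis $e'\ne\pm e$ would have $\langle(h\cdot e')^2\rangle\ge\langle|h\cdot e'|\rangle^2=1$, which forces $\rho\ge1$. So $\beta_\star$ does not depend on the choice of $e$.

### B. Below threshold: averaging over contexts

Each context proposes a one-dimensional society, in which agent $i$ has the status $x_i^m=h_m\cdot w_i$. We compare a configuration with the average of these proposals, as in a randomized rounding argument. Let

$$
\mathcal H_1(x)=\sum_iV(x_i)-\mathcal I(x),\qquad \mathcal I(x)=\frac\beta2\sum_{i,j}p_{ij}\Psi\big(D(x_i-x_j)\big).
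$$

If reading is exact or the repertoire is balanced, then $\sum_mf_m\Psi(g_m\cdot w)=\langle\Psi(D\,h\cdot w)\rangle$. So $\mathcal H_1$ is the energy of a single pecking order, and

$$
\mathcal H(w)=\big\langle\mathcal H_1(x^m)\big\rangle+\sum_i\Gamma_\infty(w_i).\tag{8}
$$

For a hypercontractive repertoire, Eqs. (7) and (8) already prove part (b).

*Clipping.* In general, let $\bar x$ be $x$ with each entry clipped to $[-L,L]$. We have $V_\beta(x_i)=V(\bar x_i)+\beta D|x_i-\bar x_i|$, and $\mathcal I$ is $\beta D$-Lipschitz in each entry. Therefore $\sum_iV_\beta(x_i)-\mathcal I(x)\ge\mathcal H_1(\bar x)$. Averaging over $x=x^m$ gives

$$
\mathcal H(w)\ge\min\mathcal H_1+\sum_i\Gamma_\beta(w_i).
$$

For $\beta<\beta_\star$, every agent in a ground state thus has $\Gamma_\beta(w_i)=0$.

*Equality.* Suppose $\Gamma_\beta(w)=0$, and choose $\beta'$ with $\beta<\beta'<\beta_\star$. Then $0\le\Gamma_{\beta'}(w)\le\Gamma_\beta(w)=0$. Since $V_{\beta'}>V_\beta$ outside $[-L,L]$, all $|h_m\cdot w|\le L$. For $t$ near one it follows that

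$$
0\le\Gamma_{\beta'}(tw)=\Gamma_\infty(tw)=c_2t^2+c_4t^4,
$$

with equality at $t=1$. The value and the derivative both vanish there, so $c_2=0$. By Eq. (5), $c_2\ge(1-\rho)|z|^2/2$, and $\rho<1$ by part (a). Hence $z=0$, which proves part (b).

### C. Above threshold: invasion by specialists

For a probability law $\nu$ on identities, put

$$
F[\nu]=\int V(|w|)\,d\nu-\frac\beta2\iint\|w-w'\|_g\,d\nu\,d\nu .
$$

A well-mixed configuration with empirical law $\nu_N$ satisfies

$$
F[\nu_N]-\beta\sigma/2\le\mathcal H/N\le F[\nu_N].\tag{9}
$$

*The best single order.* We use the quantile representation of the one-dimensional Coulomb gas [14]. Let $X,X'$ be independent real variables with quantile function $X(t)$. Then

$$
\mathbb EV(X)-\frac{\beta D}2\mathbb E|X-X'|=\int_0^1\big[V(X(t))-\beta D(2t-1)X(t)\big]dt .
$$

Its minimum $F_1$ is attained when $V'(X(t))=\beta D(2t-1)$. Let $\nu_1$ be the law of $Xe$ for this choice, so that $F[\nu_1]=F_1$.

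The function $x\mapsto\beta D\,\mathbb E|x-X|$ has derivative $V'$ on $[-L,L]$ and $\pm\beta D$ outside. It therefore equals $V_\beta$ up to a constant. Consequently $V(|w|)-\beta\int\|w-w'\|_g\,d\nu_1(w')$ equals $\Gamma_\beta(w)$ up to a constant, and $\Gamma_\beta$ vanishes on the support of $\nu_1$. Thus $\Gamma_\beta(w)$ is the marginal cost of moving an agent from the pecking order to $w$.

*The energy gap.* Move a fraction $\epsilon$ of the population to $w$. Expanding the quadratic functional $F$ gives

$$
F[(1-\epsilon)\nu_1+\epsilon\delta_w]\le F_1+\epsilon\Gamma_\beta(w)+\epsilon^2\beta D(|w|+L).
$$

Drawing $N$ independent agents from this mixture raises the expected value of $F$ by at most $\beta D(|w|+L)/N$. By Eq. (9), every ground state therefore has $F[\nu_N]\le F_1-\eta$, where

$$
\eta=-\epsilon\Gamma_\beta(w)-\big(\epsilon^2+N^{-1}\big)\beta D(|w|+L)-\beta\sigma/2 .\tag{10}
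$$

*Consequences of the gap.* Let $u$ be a leading unit eigenvector of $\sum_iw_iw_i^\top$. Each difference $\Delta=w_i-w_j$ obeys $\|\Delta\|_g\le D|u\cdot\Delta|+D|\Delta_\perp|$, with $\Delta_\perp$ its part orthogonal to $u$. Also $V(|w_i|)\ge V(u\cdot w_i)$. Hence every configuration satisfies

$$
F[\nu_N]\ge F_1-\beta D\sqrt{v_\perp}.\tag{11}
$$

Next fix role labels $s_m=\pm1$. Let $\phi$ be the fraction of pairs for which the numbers $s_m\,g_m\cdot\Delta$ take both signs, and now let $u$ be a unit vector along $\sum_mf_ms_mg_m$. The other pairs have $\|\Delta\|_g\le D|u\cdot\Delta|$. In a ground state all pairs have $\|\Delta\|_g\le2DL$. So $F[\nu_N]\ge F_1-\beta DL\phi$. Ground states therefore obey

$$
\sqrt{v_\perp}\ge\frac{\eta}{\beta D},\qquad\phi\ge\frac{\eta}{\beta DL}.
$$

For part (c), choose $w$ with $\Gamma_\beta(w)<0$. Then $\eta$ is bounded away from zero once $\epsilon$, and after it $1/N$ and $\sigma$, are small.

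For part (d), choose $w_0$ with $Q(w_0)<0$, scaled so that all $|h_m\cdot w_0|\le1$, and take $w=Lw_0$. Then $\Gamma_\beta(w)=L^4Q(w_0)/4+O(L^2)$, while $\beta D\sim L^3$. For a small fixed $\epsilon$, all $N\ge\epsilon^{-2}$ and large $\beta$, Eq. (10) gives $\eta\ge cL^4$, with $c>0$ depending only on the repertoire. This completes the proof of Result 1.

### D. Identity noise

Assume hypercontractivity, and first suppose that reading is exact or the repertoire is balanced. Let $Z$ and $Z_1$ be the partition functions of $\mathcal H$ and $\mathcal H_1$. Put $J=N(d-1)$ and $W=\sum_i|z_i|^2$.

*Upper bound on the transverse density.* At fixed $z$, each $x^m$ is a translate of $x$. Equations (7) and (8), with convexity of the exponential, give $\int e^{-\mathcal H/\theta}dx\le Z_1e^{-W/3\theta}$. Hence

$$
\mathbb E\,e^{W/6\theta}\le(Z_1/Z)\,(6\pi\theta)^{J/2}.\tag{12}
$$

*Lower bound on $Z$.* Convexity of $\Psi$ and $\langle b\rangle=0$ give

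$$
\mathcal H\le\mathcal H_1(x)+\sum_i\Big[\tfrac12(1+x_i^2)|z_i|^2+\tfrac14|z_i|^4\Big].
$$

Draw $x$ from the law $e^{-\mathcal H_1/\theta}/Z_1$. Integration by parts gives $\mathbb Ex_i^2\le\theta+\beta D\,\mathbb E|x_i|$, so $\mathbb Ex_i^2\le2\theta+\beta^2D^2$. Draw the $J$ transverse coordinates independently as centered Gaussians of variance $\theta/K$. The sum above then has mean at most $J\theta/2$, and the Gaussians have entropy $(J/2)\ln(2\pi\theta/K)+J/2$.

The Gibbs variational principle yields $Z\ge Z_1(2\pi\theta/K)^{J/2}$. Substituting in Eq. (12) and applying Jensen's inequality gives $\mathbb EW/J\le3\theta\ln(3K)$.

For a general repertoire, read noise lowers $\mathcal H$ by between $0$ and $N\beta\sigma/2$. It multiplies the bound in Eq. (12) by at most $e^{N\beta\sigma/2\theta}$, which gives Eq. (4).

*The broken phase.* Fix $\beta$ and $\sigma$. The stationary law minimizes $\mathbb E\mathcal H-\theta\mathcal S$, where $\mathcal S$ is the entropy. Spreading each agent of a ground state over a ball of radius $\theta$ bounds this minimum by $\min\mathcal H+O(N\theta|\ln\theta|)$. Also $\mathcal S\le\mathbb E\mathcal H+\ln\int e^{-\mathcal H}\le\mathbb E\mathcal H+O(N)$. So $(\mathbb E\mathcal H-\min\mathcal H)/N=O(\theta|\ln\theta|)$, uniformly in $N$. Equations (9)–(11) now give the last claim of Result 2.

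## III. The critical coherence

Consider the coherent repertoire that defines the spiked class of Ref. [3]. It has $M\ge2$ contexts of equal strength and frequency, with cosine $\chi\in(0,1)$ between any two. It is balanced, with $e$ along $\sum_mg_m$ and

$$
r\equiv\frac1\rho=\frac{\mu_1}{\mu_2}=1+\frac{M\chi}{1-\chi}.
$$

The linear theory predicts one onset, followed by an avalanche of $M-1$ axes when the gain has grown by the factor $r$.

**Result 3.** *This repertoire is hypercontractive if and only if*

$$
\chi\ge\chi_c=\frac1{1+\sqrt{M-1}}.\tag{13}
$$

Figure 2 of Ref. [3] illustrates the spiked class with 50 modes and $\chi=0.2$. For the uniform repertoire these values put the predicted avalanche at $13.5$ times the ignition gain. But $\chi_c=1/8$, so every ground state is a single pecking order at every gain, for every read noise and on every network.

*Derivation.* The constant is the sharp $2\to4$ constant of the uniform $M$-point space [11,12]. A direct proof follows.

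Components of $z$ orthogonal to all $b_m$ only increase the right side of Eq. (2), so we omit them. Then $y$ ranges over all mean-zero vectors in $\mathbb R^M$, and $|z|^2=r\langle y^2\rangle$. Normalize $\langle y^2\rangle=1$, and put $S=\langle y^3\rangle$ and $\kappa=\langle y^4\rangle$. By symmetry we may take $S\ge0$. We must decide whether

$$
Q=(x^2+r)^2-\langle(x+y)^4\rangle=2(r-3)x^2-4Sx+r^2-\kappa
$$

is always nonnegative. It increases strictly with $r$.

Let $t=\sqrt{M-1}$, $q=t+1/t$ and $S_0=t-1/t=\sqrt{q^2-4}$. Equation (13) is the condition $r\ge1+q$. Cauchy–Schwarz gives $|y_m|\le t$. Expanding $\langle(t-y)(y+1/t)^2\rangle\ge0$ and $\langle(t^2-y^2)(y+1/t)^2\rangle\ge0$ yields

$$
S\le S_0,\qquad\kappa\le q^2-3+2(S_0-S)/t .
$$

At $r=1+q$ we therefore have $r^2-\kappa\ge2(q+2)-2(S_0-S)/t>0$. The quadratic $Q$ is then nonnegative provided

$$
S^2\le S_0^2-(q-2)(S_0-S)/t .
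$$

This holds because $S_0+S\ge q-2$ and $t\ge1$.

For necessity, take $y=(t,-1/t,\dots,-1/t)$, which describes a specialist in one context. It has $S=S_0$ and $\kappa=q^2-3$. If $M\ge3$, then $Q$ has a real root at $r=1+q$, so it takes negative values for smaller $r$. If $M=2$, then $1+q=3$, and $r\ge3$ is necessary by Sec. II A.

*Breaking without a soft mode.* Suppose $\sigma>0$ and

$$
\frac2{M+2}\le\chi<\chi_c ,
$$

a nonempty window for every $M\ge3$. The first inequality says $\rho\le1/3$. Equations (5) and (6) then give $\Gamma_\infty\ge|z|^2/3-O(|z|^3)$ for bounded $x$. By Eq. (8), the best single pecking order is a local minimum of $\mathcal H$ at every $\beta$, with transverse curvature at least $2/3$. Yet by Result 1(d), a large well-mixed population at strong feedback has no ground state near a line. In this window the pecking order becomes metastable, with no transverse slowing down to announce the change.

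## IV. Monitoring: what the spectrum leaves undetermined

The monitor of Ref. [3] inverts the linearized subcritical covariance. This recovers the gain matrix, which is a second moment of the repertoire. Equation (2) involves its third and fourth moments as well. We now show how much can vary when $A$ is known exactly.

Let $A$ be positive definite, with orthonormal eigenvectors $e_1,\dots,e_d$, and set $\mu_{d+1}=0$. Let $n_\star$ be the least $n\ge1$ with

$$
(n+2)\,\mu_{n+1}\le\mu_1+\dots+\mu_n .\tag{14}
$$

The inequality then holds for all $n_\star\le n\le d$.

**Result 4.**

(a) *For each $n_\star\le n\le d$, some repertoire of equally strong schemas with gain matrix $A$ occupies exactly the first $n$ axes, in the following sense. Its ground states lie in the span of $e_1,\dots,e_n$ for every network, $\beta$ and $\sigma$. In well-mixed ground states with $N\ge2$ and fixed $\sigma>0$, the variance along each of these axes diverges as $\beta\to\infty$.*

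(b) *If $\mu_2>\mu_1/3$, then for every repertoire with gain matrix $A$ there are a four-agent network and values $\beta,\sigma>0$ at which all ground states have $v_\perp>0$.*

(c) *Given a balanced repertoire with rational entries and frequencies, it is NP-hard to decide whether $\beta_\star<\infty$.*

By (a) and (b), a gain matrix is compatible with a permanent single pecking order exactly when $\mu_2\le\mu_1/3$. We prove (a) here, (b) in Appendix A and (c) in Appendix B.

*The construction.* Put $\Sigma=\mu_1+\dots+\mu_n$. For each $k\le n$ and each choice of signs $s_{n+1},\dots,s_d$, include the context

$$
g_{k,s}=\sqrt\Sigma\,e_k+\sum_{l>n}s_l\sqrt{\mu_l}\,e_l,\qquad f_{k,s}=2^{\,n-d}\mu_k/\Sigma .
$$

All strengths $|g_{k,s}|^2$ equal $\operatorname{tr}A$, and the gain matrix is $A$.

Write $w=(x,z)$, where $x$ now holds the first $n$ coordinates. Let $\mathcal H_n$ be the restriction of $\mathcal H$ to configurations with all $z_i=0$. Using independent random signs $s_{kl}$, define a random linear map into $\mathbb R^n$ by

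$$
Tw=x+\zeta,\qquad\zeta_k=\Sigma^{-1/2}\sum_{l>n}s_{kl}\sqrt{\mu_l}\,z_l .
$$

The variable $\sqrt\Sigma\,(Tw)_k$ is distributed as $g_{k,s}\cdot w$. Applying the same $T$ to every agent gives the analog of Eq. (8),

$$
\mathcal H(w)=\mathbb E\,\mathcal H_n(Tw)+\sum_i\big[V(|w_i|)-\mathbb E\,V(|Tw_i|)\big].
$$

The $\zeta_k$ are independent and symmetric. By Eq. (14) their common variance satisfies $\tau\le|z|^2/(n+2)$, and their fourth moments are at most $3\tau^2$. Hence $\mathbb E|Tw|^2=|x|^2+n\tau$, and

$$
\mathbb E|Tw|^4\le|x|^4+2(n+2)\tau|x|^2+n(n+2)\tau^2\le|w|^4 .
$$

It follows that $\mathcal H\ge\min\mathcal H_n+\sum_i|z_i|^2/(n+2)$. Every ground state has all $z_i=0$.

*The first $n$ axes are occupied.* At a well-mixed ground state, the second derivative of $\mathcal H$ in the coordinate $x_{ik}$ is nonnegative. This gives

$$
\frac{\beta\mu_k}N\sum_{j\ne i}\Psi''\big(\sqrt\Sigma\,(x_{ik}-x_{jk})\big)\le1+3L^2=O(\beta^{2/3}).
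$$

The average of $\Psi''$ over distinct pairs therefore tends to zero. Since $\Psi''(x)=\Psi''(0)e^{-x^2/2\sigma^2}$, Jensen's inequality forces the mean of $(x_{ik}-x_{jk})^2$ to diverge. This proves (a).

*The cascade classes.* For $n<d$, Eq. (14) reads $\sum_{k\le n}(\mu_k/\mu_{n+1}-1)\ge2$. We use $x-1\ge\ln x$. For a geometric spectrum $\mu_k\propto e^{-k/k_0}$, the sum is at least $n^2/2k_0$, so $n_\star\le\lceil2\sqrt{k_0}\,\rceil$. For a Zipf spectrum $\mu_k\propto k^{-a}$, it is at least $a\ln[(n+1)^n/n!]\ge an\ln2$, so $n_\star\le\lceil3/a\rceil$. Neither bound grows with $d$. Direct evaluation at the parameters plotted in Ref. [3] gives the following.

| Class in Ref. [3] | Spectrum | Axes in the linear cascade | $n_\star$ |
|---|---|---|---|
| logarithmic | geometric, $k_0=8$ | 50 | 5 |
| decelerating | Zipf, $a=2$ | 50 | 1 |
| accelerating | Zipf, $a=1/2$ | 50 | 4 |
| spiked | uniform coherence, $\chi=0.2$ | 50 | 1 |

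Each of these spectra is consistent with every final number of occupied axes from $n_\star$ to 50.

## V. Discussion

*Why the fourth moment appears.* Under exact reading or balance, the interaction energy of a population is the average of the interaction energies of its one-context projections. Only the cost of maintaining identities distinguishes the population from those projections. That cost is quartic at large amplitude, so the comparison is Eq. (2). A common ranking across contexts can thus arise from schema overlap alone, without the payoff asymmetry proposed for this purpose in Ref. [3].

*Relation to the linear theory.* The thresholds of Ref. [3] remain the stability boundaries of the role-free state. Orthogonal repertoires, such as the case $n=d$ of our construction, can occupy every axis. What fails is the inference from the spectrum to the later onsets when contexts overlap. A monitor of those onsets needs information about the individual contexts.

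*Scope.* The schemas are fixed, so we do not determine whether the resource–schema loop drives a repertoire toward hypercontractivity. Our statements concern ground states and stationary laws. They do not bound the time needed to leave a metastable pecking order. For unbalanced hypercontractive repertoires with noisy reading we prove the approximate bound (4), and do not claim exact collinearity. We have shown that Eq. (14) is sharp only for $n=1$, so other repertoires might stop the cascade still earlier.

## Appendix A: Four agents break the order when $\mu_2>\mu_1/3$

Fix $\beta$ large enough that some $c$ satisfies

$$
\frac{1+L^2}{\mu_2}<c<\frac{1+3L^2}{\mu_1}.
$$

Let $p_{12}=p_{34}=\epsilon$, and let $p_{ij}=(1-\epsilon)/2$ for $i\le2<j$. Choose $\epsilon$ by $2\beta\epsilon\Psi''(0)=c$, so that $\epsilon\to0$ as $\sigma\to0$. Suppose that along a sequence $\sigma\to0$ there are ground states $w_i=x_iu$, where the unit vector $u$ may depend on $\sigma$.

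At $\sigma=\epsilon=0$ the energy is at least $\sum_i[V(|w_i|)-\beta D|w_i|]$. The configuration $(Le,Le,-Le,-Le)$ attains the minimum of this bound. So every minimizer has $|w_i|=L$ and $w_1=w_2=-w_3=-w_4$. Ground states are bounded and the energies converge uniformly on bounded sets. After choosing the sign of $u$, we have $x_1,x_2\to L$ and $x_3,x_4\to-L$.

Let $\psi(t)=\sum_mf_m\Psi(t\,g_m\cdot u)$. It satisfies $0\le\psi''\le\mu_1\Psi''(0)$. It also satisfies $\psi''(t)\le\sigma/t^2$, because $x^2\Psi''(x)\le\sigma$. Stationarity reads $V'(x_i)=\beta\sum_jp_{ij}\psi'(x_i-x_j)$. Subtracting the equations for agents 1 and 2 gives

$$
\big(1+3L^2-o(1)\big)|x_1-x_2|\le\big(c\mu_1+o(1)\big)|x_1-x_2| .
$$

Hence $x_1=x_2$ for small $\sigma$.

By the min–max principle, some unit vector $z\perp u$ has $z^\top Az\ge\mu_2$. Displace agents 1 and 2 by $\pm tz$. In the second derivative of $\mathcal H$ at $t=0$, confinement contributes $2(1+x_1^2)$ and their mutual link contributes $-2c\,z^\top Az$. The other links contribute nonpositive terms, since $\Psi$ is convex. The total is at most $2(1+L^2-c\mu_2)+o(1)<0$, which contradicts minimality.

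## Appendix B: Hardness of the forecast

Take a graph on $n\ge2$ vertices with edge set $E$ and clique number $\omega$, and an integer $1\le\ell\le n$. Deciding whether $\omega>\ell$ is NP-hard. We use two published facts:

- The maximum of $\sum_{ij\in E}z_i^2z_j^2$ over unit vectors is $(1-1/\omega)/2$ [15].
- A distribution of $n$ unbiased, four-wise independent signs with polynomial support can be constructed in polynomial time [16].

Form a weighted family of vectors $v\in\mathbb R^n$ from three parts:

1. For each edge $ij$, spread weight $1$ evenly over the four vectors $\pm e_i\pm e_j$.
2. For each vertex $i$, spread weight $2n-\deg i$ evenly over $\pm e_i$.
3. Give total weight $n$ to the four-wise independent sign vectors.

The total weight is at most $3n^2$. The weighted sums of $v\cdot z$ and $(v\cdot z)^3$ vanish. Those of $(v\cdot z)^2$ and $(v\cdot z)^4$ are, respectively,

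$$
3n|z|^2\qquad\text{and}\qquad3n|z|^4+6\sum_{ij\in E}z_i^2z_j^2 .
$$

Adjoin a unit vector $e\perp\mathbb R^n$, and put $\epsilon=1/[3n^4(n+1-1/\ell)]$. Play the context $e+nv$ with frequency $\epsilon$ times the weight of $v$. These frequencies sum to at most $n^{-3}$, and we give the remainder to the context $e$.

The gain matrix has eigenvalue $1$ along $e$ and $\rho=3\epsilon n^3\le1/4$ on its complement, so the repertoire is balanced. By Eq. (6), it is hypercontractive exactly when $\langle y^4\rangle\le|z|^4$ for all $z$. On unit vectors, the maximum of $\langle y^4\rangle$ is

$$
\frac{n+1-1/\omega}{n+1-1/\ell}.
$$

By Result 1(a), $\beta_\star<\infty$ if and only if $\omega>\ell$. For given $n$ and $\ell$, all these repertoires have the same gain matrix.
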